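\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{How Many Trees Make a Random Forest Kernel Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vu, Kapar, Wright and Watson state that the random forest kernel is asymptotically universal and characteristic, with no rate and no condition on the number of trees $B$. We show that both properties have a threshold in $B$. If each of $d$ features is split with probability at least $\rho$, they hold as soon as $2^d(1-\rho)^B<1$, for adaptive splits and without honesty or subsampling. For fixed $B$ and trees of logarithmic depth, Lipschitz functions are approximated uniformly at rate $1/(B\log\log n)$, and the rescaled maximum mean discrepancy dominates the Wasserstein distance up to the same error. This rate is optimal in the worst case, and the bound on $B$ is optimal up to a factor $d/(d-1)$ as $\rho\to0$. For completely random forests we find the exact threshold in every dimension. When $d\ge4$, it is $d-1$ trees for midpoint cuts and $d$ trees for uniform cuts.
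\end{abstract}

\section{Introduction}\label{sect:intro}

A representation is useful only to the extent that it preserves the information a task requires. For kernel methods, two properties guarantee that nothing is lost. A universal kernel can approximate every continuous function, and a characteristic kernel can distinguish any two distributions. These properties underlie the use of kernels in regression, embedding, and hypothesis testing \cite{gretton}.

A random forest (RF) \cite{breiman} learns its kernel from data. Vu et al.\ \cite{vu} build an autoencoder on this kernel, motivated by their theorem that it has both properties in the large sample limit. Their argument works one tree at a time. A single randomized tree, however, can keep leaves that stretch across the whole feature space at every depth \cite{bladt}. In that case universality has to come from cooperation between trees, and it is not clear that any bounded number of trees is enough.

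We show that a bounded number is enough and study how large it must be. Our contributions are:
(1) We prove a quantitative version of the theorem of Vu et al.\ for adaptive forests with about $d\log 2/\rho$ trees or more. It holds simultaneously over all functions and all pairs of measures, and needs neither honesty nor subsampling.
(2) We determine the exact number of trees that a completely random forest needs.
(3) We show that the rate in (1) is optimal and that its bound on the number of trees is nearly optimal for small $\rho$.
(4) We show that the original statement needs three corrections: a minimum number of trees for universality, a diverging number for uniform convergence of the fitted forest, and a factor $\sqrt n$ in the discrepancy.

Sect.~\ref{sect:background} reviews earlier work. Sect.~\ref{sect:univ} gives the general guarantee, and Sect.~\ref{sect:opt} the exact thresholds and lower bounds. Sects.~\ref{sect:discussion} and \ref{sect:conclusion} discuss limitations and open problems.

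\section{Background}\label{sect:background}

Let $\X=[0,1]^d$ carry the maximum metric, and let $\{\x_i,y_i\}_{i=1}^n$ be i.i.d.\ training data. A tree recursively partitions $\X$ into boxes by cuts of the form $x_j<\theta$ versus $x_j\ge\theta$. Write $A_b(\x)$ for the leaf of tree $b\in[B]$ that contains $\x$, and $N(A)\ge1$ for the number of training points in a leaf $A$. The RF kernel and the fitted forest are
\[
k_n(\x,\x')=\frac1B\sum_{b=1}^B\frac{\mathbf 1\{\x'\in A_b(\x)\}}{N(A_b(\x))},
\qquad f_n(\x)=\sum_{i=1}^n k_n(\x,\x_i)\,y_i .
\]
The reproducing kernel Hilbert space (RKHS) of a sum of kernels is the sum of their spaces \cite{aronszajn}. So the RKHS $\mathcal H_n$ of $k_n$ consists of all sums $h=\sum_bh_b$ with $h_b$ constant on each leaf of tree $b$. The maximum mean discrepancy (MMD) between Borel probability measures is given by
\begin{equation}\label{eq:mmd}
\mathrm{MMD}^2(\mu,\nu;k_n)=\frac1B\sum_{b=1}^B\ \sum_{A\text{ leaf of }b}\frac{(\mu(A)-\nu(A))^2}{N(A)} .
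\end{equation}

Vu et al.\ assume (A1) honesty, meaning that splits and leaf labels use separate data; (A2) subsamples of diverging size $o(n)$; (A3) probability at least $\rho$ of splitting on each feature; (A4) a fraction at least $\gamma$ of the observations in each child; and (A5) a diverging number $o(n)$ of leaves. Their Thm.~3.4 says that (a) $k_n$ is positive semidefinite with a doubly stochastic Gram matrix; (b) $\mathcal H_n$ is asymptotically universal, which they express as $\norm{f^*-f_n}\to0$ in probability; and (c) the MMD tends to zero in probability only if $\mu=\nu$. Part (a) is an algebraic fact. Our subject is parts (b) and (c).

Several related guarantees are known. Panda et al.\ \cite{panda} show that the unnormalized proximity kernel is asymptotically characteristic when the leaves of every tree shrink. Dagdoug et al.\ \cite{dagdoug} study the RKHS of $nk_n$ and give conditions for universality when $B=\infty$. Scornet \cite{scornet} compares finite and infinite forests uniformly, at rate $B^{-1/2}$. Vu and Watson \cite{vuwatson} obtain minimax rates in $L^2$ under spectral assumptions. Uniform consistency has been proved under conditions on leaf geometry, such as a vanishing maximal diameter \cite{bladt}, enforced balance between split directions \cite{zhang}, or shape regularity at every point \cite{bettinger}. Assumption (A3) does not supply such geometry. Bladt and Lemvig \cite[Prop.~2.23]{bladt} show that a midpoint tree retains, with positive probability, a leaf that is never cut on a given feature if that feature is chosen with probability below $1/2$. This is the closest precursor of our lower bounds, and it already rules out (b) for $B=1$. To our knowledge, no earlier work identifies how many such trees restore universality.

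Our proofs borrow several classical ideas. Partitions that are each fine on only part of the space appear in Ostrand's version of the Kolmogorov superposition theorem \cite{ostrand}. Annihilating measures and closed rectangular paths are standard tools for sums of function algebras \cite{marshall}. Moment methods for intersections of branching sets go back to work such as \cite{hawkes,peres}, and our moment identities are instances of the many-to-few formulas \cite{harris}. Counting the cuts along one path is due to \cite{meinshausen,wagerathey}, and controlling noise uniformly over boxes follows \cite{wagerwalther}.

\section{Universality}\label{sect:univ}

For $f\in C(\X)$, let $\omega_f$ be its modulus of continuity, and define
\[
e_n(f)=\inf_{h\in\mathcal H_n}\norm{f-h},\qquad \Delta_n(\mu,\nu)=\sqrt n\,\mathrm{MMD}(\mu,\nu;k_n).
\]
The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$.

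\begin{definition}[Universal]
The kernels $\{k_n\}$ are \emph{asymptotically universal} if $e_n(f)\to0$ in probability for every $f\in C(\X)$.
\end{definition}

\begin{definition}[Uniformly characteristic]
The kernels $\{k_n\}$ are \emph{uniformly characteristic} if, for every $\epsilon>0$,
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}P\big(\Delta_n(\mu,\nu)\ge\eta\text{ for all }\mu,\nu\text{ with }W_1(\mu,\nu)\ge\epsilon\big)=1 .
\]
\end{definition}

This is stronger than distinguishing each fixed pair, because the measures may depend on the forest. We use the following conditions.
\begin{itemize}[noitemsep,leftmargin=3em]
\item[(C1)] The features have a density on $\X$ that is bounded away from $0$ and $\infty$.
\item[(C2)] Given the data, the trees are independent. Each has a subsample of $s_n\to\infty$ distinct indices chosen independently of the data, where $s_n=n$ is allowed. Given the data, the subsample and the earlier generations of its tree, an internal node splits on each feature with probability at least $\rho>0$.
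\item[(C3)] Each child receives at least a fraction $\gamma\in(0,1/2]$ of its parent's subsample points.
\item[(C4)] No leaf holds more than a fraction $\tau_n\to0$ of the subsample.
\end{itemize}
Splits may otherwise depend on features and labels in any way. Conditions (C2) and (C3) are (A3) and (A4) for an ordinary forest of independently grown trees. Conditions (C1) and (C4) are hypotheses of Meinshausen's diameter lemma \cite{meinshausen}, which the proof in \cite{vu} invokes. Some version of them is unavoidable: trees need not cut where there are no data, and (A5) allows a child of the root to be a leaf. We drop (A1), the requirement $s_n=o(n)$, and the upper bound on the number of leaves. Set
\[
B_0=\min\{m\ge1:2^d(1-\rho)^m<1\},\qquad
L_n=\left\lfloor\frac{\min\{\log(1/\tau_n),\ \frac15\log s_n\}}{\log(1/\gamma)}\right\rfloor .
\]
Then $B_0\le 1+d\log2/\rho$ and $L_n\to\infty$. All proofs are in Appx.~\ref{appx:proofs}.

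\begin{theorem}[Quantitative RF kernel properties]\label{thm:main}
Assume (C1)--(C4), and let $B=B_n\ge B_0$ satisfy $\log B=o(\sqrt{s_n})$. There are constants $c,C>0$, depending only on $d,\rho,\gamma$ and the density bounds, with the following property. Take any integers $\ell_n\to\infty$ with $\ell_n\le L_n$, and put
\[
\varepsilon_n=e^{-c\ell_n}+\frac1{B\log(eL_n/\ell_n)} .
\]
With probability tending to one, the following hold simultaneously for all $f\in C(\X)$ and all $\mu,\nu$:
\begin{enumerate}[label=\textnormal{(\alph*)},noitemsep]
\item $e_n(f)\le\omega_f(e^{-c\ell_n})+C\varepsilon_n\norm f$;
\item $W_1(\mu,\nu)\le C\big(\Delta_n(\mu,\nu)+\varepsilon_n\big)$;
\item $\norm{f-K_nf}\le\omega_f(e^{-cL_n})+C(B^{-1}+e^{-cL_n})\norm f$, where $K_nf=\sum_ik_n(\cdot,\x_i)f(\x_i)$.
\end{enumerate}
In particular, $\{k_n\}$ is asymptotically universal and uniformly characteristic.
\end{theorem}

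The last assertion follows by taking $\ell_n=\lceil\sqrt{L_n}\,\rceil$. If $s_n$ and $1/\tau_n$ grow polynomially and $B$ is fixed, this choice gives $\varepsilon_n=O\big(1/(B\log\log n)\big)$.

Part (c) concerns the fitted forest, which equals $K_nf^*$ for noiseless labels $y_i=f^*(\x_i)$. Centered noise that is conditionally sub-Gaussian with variance proxy $\sigma^2$ adds at most $\sigma\sqrt{(4d+2)\log n/N_{\min}}$ to the error with probability $1-2/n$, where $N_{\min}$ is the smallest leaf count. Hence $\norm{f^*-f_n}\to0$ in probability if $N_{\min}/\log n\to\infty$ and $B_n\to\infty$, however slowly.

The proof starts from the fact that a point common to several boxes can be located using at most $d$ of them. As a result, few trees have a long leaf near any one point, even though every tree may have long leaves somewhere. We then distribute $f$ among the trees with a partition of unity that avoids the long leaves. Any one such partition fails on leaves of intermediate length, so we average over many scales.

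\section{Optimality}\label{sect:opt}

\subsection{Completely Random Forests}

In a completely random tree, each node independently draws a uniform feature and cuts that side at a relative position $U\in(0,1)$ with law $Q$. We consider \emph{uniform} cuts, where $Q$ is uniform, and \emph{balanced} cuts, where $Q$ is any law supported in a compact subset of $(0,1)$. Midpoint cuts are balanced. Fix $B$ independent infinite trees of this kind. The forest at sample size $n$ may be any finite, possibly data-dependent pruning of them with nonempty leaves, provided that its minimum leaf depth tends to infinity in probability.

\begin{theorem}[Exact threshold]\label{thm:exact}
Let $D=d-1$ for balanced cuts and $D=d$ for uniform cuts. Put $B^*=1$ if $D\le1$, and $B^*=\max\{D,3\}$ otherwise. The following are equivalent: (i) $\{k_n\}$ is asymptotically universal; (ii) $\{k_n\}$ is uniformly characteristic; (iii) $B\ge B^*$.
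\end{theorem}

\begin{center}
\begin{tabular}{lcccc}
\toprule
Trees needed & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
\midrule
Balanced cuts & 1 & 1 & 3 & $d-1$\\
Uniform cuts & 1 & 3 & 3 & $d$\\
\bottomrule
\end{tabular}
\end{center}

There are two obstructions. With fewer than $D$ trees, two distant points can share a leaf in every tree. With $B=D=2$, there can be a rectangle whose horizontal edges are uncut by one tree and whose vertical edges are uncut by the other. The two rows of the table differ because an exceptional path can receive infinitely many uniform cuts on a feature that together remove only part of its range.

\subsection{Regular Forests}

The next result shows what cannot be improved in Thm.~\ref{thm:main}. Call a sequence of forests \emph{regular} if it satisfies both (A1)--(A5) and (C1)--(C4), with uniform features, i.i.d.\ trees given the data, $\gamma=1/4$ and $L_n\asymp\log n$.

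\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\rho\le1/d$ and $p=1-(d-1)\rho$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $d\ge2$, and let the integer $m\ge1$ satisfy $(1-\rho/p)^m>1/2$. For every $B\le(d-1)m$, some regular forest is neither asymptotically universal nor uniformly characteristic.
\item Let $d\ge3$ and $\rho<1/d$. There are a regular forest and a constant $c'>0$ such that, for $f(\x)=x_2$ and every fixed $B$,
\[
\liminf_{n\to\infty}P\Big(e_n(f)\ge\frac{c'}{B\log\log n}\Big)>0 .
\]
On this event, some $\mu,\nu$ have $\Delta_n(\mu,\nu)=0$ and $W_1(\mu,\nu)\ge c'/(B\log\log n)$.
\item Let $d\ge3$. There is a regular forest such that, for noiseless labels from $f^*(\x)=x_d$,
\[
\liminf_{n\to\infty}P\Big(\norm{f^*-f_n}\ge\frac1{2B}\Big)\ge\frac12,
\qquad\text{and}\qquad \sup_{\mu,\nu}\mathrm{MMD}(\mu,\nu;k_n)\to0 .
\]
\end{enumerate}
\end{theorem}

By part (a) and Thm.~\ref{thm:main}, the number of trees needed in the worst case lies between $(d-1-o(1))\log2/\rho$ and $(d+o(1))\log2/\rho$ as $\rho\to0$. Part (b) matches the rate in Thm.~\ref{thm:main}(a,b). Part (c) matches the term $1/B$ in Thm.~\ref{thm:main}(c). It also shows that the limit displayed in \cite[Thm.~3.4(b)]{vu} can fail for every fixed $B$, and that \cite[Thm.~3.4(c)]{vu} is false without rescaling.

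\section{Discussion}\label{sect:discussion}

The kernel of a forest is more expressive than its predictions. With $B\ge B_0$ fixed, the RKHS approximates every continuous function, while the fitted forest can keep a uniform error of order $1/B$. The reason is that an average gives each tree equal weight everywhere, whereas an element of $\mathcal H_n$ can ignore a tree where its leaves are long.

The results have some limitations. For arbitrary adaptive rules at $\rho=1/d$, we locate the worst-case threshold only between order $d$ and order $d^2$. The rate in Thm.~\ref{thm:lower}(b) is attained by a specially designed rule, with a probability that depends on $B$, and other rules may do much better. Finally, the obstructions concern exceptional points and do not contradict consistency in $L^2$.

\section{Conclusion}\label{sect:conclusion}

A number of trees that does not grow with the sample size makes the RF kernel universal and uniformly characteristic. We have given the optimal worst-case rate for adaptive forests and the exact number of trees for completely random ones. Exact thresholds for greedy splitting rules, and approximation rates at $B=B^*$, remain open.

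\appendix
\section{Proofs}\label{appx:proofs}

We begin with two facts that link approximation to discrepancy. First, the leaf counts of a tree sum to $n$, so Cauchy--Schwarz and Eq.~\ref{eq:mmd} give $B^{-1}\sum_b\sum_A|\mu(A)-\nu(A)|\le\Delta_n(\mu,\nu)$. Therefore, for any $h=\sum_bh_b\in\mathcal H_n$,
\begin{equation}\label{eq:link}
\Big|\int f\,d(\mu-\nu)\Big|\le2\norm{f-h}+B\max_b\norm{h_b}\,\Delta_n(\mu,\nu).
\end{equation}
Second, for every $1$-Lipschitz $f$,
\begin{equation}\label{eq:dual}
\text{there are $\mu,\nu$ with }\Delta_n(\mu,\nu)=0\text{ and }W_1(\mu,\nu)\ge e_n(f).
\end{equation}
To see this, suppose $e_n(f)>0$. In each cell of the common refinement of the trees, pick two points at which $f$ nearly attains its supremum and infimum. On the resulting finite set, $f$ is at distance at least $e_n(f)/2$ from $\mathcal H_n$. By finite-dimensional duality, some signed measure of total variation one annihilates $\mathcal H_n$ and gives $f$ an integral of at least $e_n(f)/2$. It annihilates constants, so it has the form $(\mu-\nu)/2$, which proves Eq.~\ref{eq:dual}. Thus a Lipschitz function with $e_n(f)\not\to0$ in probability refutes both kernel properties.

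\subsection{Proof of Thm.~\ref{thm:main} (Quantitative RF kernel properties)}

We omit the subscript $n$ from $s,\tau,L,\ell$. Let the density lie in $[1/\Lambda,\Lambda]$, and put $\alpha=\gamma/(4\Lambda^2)$.

\begin{lemma}[Balance]\label{lem:balance}
With probability tending to one, every node of depth less than $L$ in every tree is internal, and its cut leaves at least a fraction $\alpha$ of the side in each child.
\end{lemma}

\begin{proof}
A node of depth $t$ holds at least a fraction $\gamma^t$ of the subsample. This exceeds $\tau$ if $t<L$, and is at least $s^{-1/5}$ if $t\le L$. Let $P_s$ be the empirical measure of one subsample. The Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{dgl} gives
\begin{equation}\label{eq:vc}
P\Big(\sup_{A\text{ box}}|P_s(A)-P_X(A)|>s^{-1/4}\Big)\le8(s+1)^{2d}e^{-\sqrt s/32}.
\end{equation}
Since $\log B=o(\sqrt s)$, with probability tending to one $P_X(A)/P_s(A)\in[1/2,2]$ for all nodes of depth at most $L$ in all trees. A child then has at least $\gamma/4$ of its parent's probability, and hence at least $\alpha$ of its volume.
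\end{proof}

Fix $\lambda$ with $1-\rho<\lambda<2^{-d/B_0}$. Choose $\theta\in(0,1)$ and then $a,c>0$ so small that
\[
\theta^{-a}(1-\rho+\theta)\le\lambda,\qquad 2^d(e^{2c}\lambda)^{B_0}\le e^{-c}.
\]
Call a node of depth $t$ \emph{long} if all its sides have length at least $\alpha^t$ and some feature was cut at most $at$ times on its path. On the event of Lemma~\ref{lem:balance}, a node of depth $t\le L$ that is not long has diameter at most $(1-\alpha)^{at}$. Let $m=\max\{B_0,\lceil Be^{-c\ell}\rceil\}$, so that $m\le B$.

\begin{lemma}[Few long nodes]\label{lem:few}
With probability $1-O(e^{-c\ell})$, there is no $t\ge\ell$ and no point within distance $\alpha^t/3$ of long nodes of depth $t$ in $m$ different trees.
\end{lemma}

\begin{proof}
Condition on the data. In one tree, follow either a fixed sequence of left and right turns or the path of a fixed point. Give the path weight $\theta^{i}$ after $i$ cuts on feature $j$, and weight zero once it passes a leaf. By (C2), each step multiplies the expected weight by at most $1-\rho+\theta$. Markov's inequality and a union bound over $j$ show that the path reaches a long node of depth $t$ with probability at most $q=d\lambda^t$.

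Suppose $m$ long nodes from different trees lie within $r=\alpha^t/3$ of one point. Let $z_j$ be the largest left endpoint of their $j$th sides. For each of these nodes, $z_j$ is at least the left endpoint of its $j$th side and exceeds the right endpoint by at most $2r$. The side has length at least $3r$, so it contains $z_j$ or $z_j-3r$. Every one of the $m$ nodes therefore contains one of the $2^d$ points $\mathbf z-3r\mathbf e$, $\mathbf e\in\{0,1\}^d$.

Now take a union bound. Choose the $m$ trees, then the tree that supplies each $z_j$, then the paths to the nodes in these at most $d$ supplying trees. Each chosen path reaches a long node with probability at most $q$. Given the supplying trees, $\mathbf z$ is fixed, and each other tree independently has a long node containing one of the $2^d$ points with probability at most $2^dq$. The total is at most
\[
\binom Bm m^d\,2^{dt}(2^dq)^m\le2^{dt}\big(e^{1+c\ell}4^dd\,\lambda^t\big)^m\le2^{dt}(e^{2c}\lambda)^{tm}\le e^{-ct},
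\]
provided that $e^{c\ell}\ge e4^dd$. Here we used $\binom Bm\le(eB/m)^m$, $m\le2^m$ and $m\ge B_0$. Sum over $t\ge\ell$.
\end{proof}

From now on we work on the events of both lemmas. Put $B'=B-m+1$ and $\eta=(m-1)/B'$, so that $B/B'=1+\eta$. If $m=B_0$, then $B/B'\le B_0$. Otherwise $m-1<Be^{-c\ell}\le B/2$. In either case,
\begin{equation}\label{eq:eta}
\eta\le B_0^2/B+2e^{-c\ell}.
\end{equation}
In the final bounds we decrease $c$ if necessary.

\paragraph{(c) Fitted forest}
At each point, all but at most $m-1$ trees have a leaf of diameter at most $(1-\alpha)^{a\ell}$. Hence
\begin{equation}\label{eq:fit}
\norm{f-K_nf}\le\omega_f\big((1-\alpha)^{a\ell}\big)+2\eta\norm f .
\end{equation}
Applying this with $\ell=L$ proves (c). For the remark on noise, boxes pick out at most $n^{2d}$ nonempty subsets of the sample. Given the features, the noise average over a fixed subset of size $N$ exceeds $\sigma\sqrt{(4d+2)\log n/N}$ in absolute value with probability at most $2n^{-2d-1}$. A union bound proves the remark.

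\paragraph{(a) Universal}
Fix an integer $K\ge2$ with $(1-\alpha)^{aK}\le\alpha^2$, and let $M=\lfloor\log_K(L/\ell)\rfloor$. If $M=0$, then (a) follows from Eqs.~\ref{eq:eta} and \ref{eq:fit} with $h=K_nf$, whose components satisfy $B\norm{h_b}\le\norm f$. Otherwise, for $0\le i\le M$, set
\[
t_i=K^i\ell,\qquad\delta_i=(1-\alpha)^{at_i},\qquad r_i=\alpha^{t_i}/3 .
\]
Then $\delta_{i+1}/r_i\le3\alpha^\ell$. Let $F_{b,i}$ be the union of the leaves of tree $b$ with diameter greater than $\delta_i$. These sets increase with $i$. Each leaf in $F_{b,i}$ lies in a long node of depth $t_i$, so every point is within $r_i$ of $F_{b,i}$ for at most $m-1$ values of $b$. Define
\[
\psi_{b,i}(\x)=\min\{1,\operatorname{dist}(\x,F_{b,i})/r_i\},\qquad g_{b,i}=\psi_{b,i}\Big/\sum_{b'}\psi_{b',i},
\]
with $\operatorname{dist}(\x,\emptyset)=\infty$. The denominator is at least $B'$. Thus $\sum_bg_{b,i}=1$ and $0\le g_{b,i}\le1/B'$. Moreover, $g_{b,i}$ vanishes on $F_{b,i}$ and has Lipschitz constant at most $(2+\eta)/(r_iB')$.

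Choose a point $\x_A$ in each leaf $A$. For $i<M$, let $h_{b,i}$ equal $f(\x_A)g_{b,i}(\x_A)$ on each leaf $A$ of tree $b$ with diameter at most $\delta_{i+1}$, and zero on the other leaves. Then
\[
|fg_{b,i}-h_{b,i}|(\x)\le
\begin{cases}
g_{b,i}(\x)\,\omega_f(\delta_0)+3(2+\eta)\alpha^\ell\norm f/B', & \x\notin F_{b,i+1},\\
\norm f/B', & \x\in F_{b,i+1}\setminus F_{b,i},\\
0, & \x\in F_{b,i}.
\end{cases}
\]
For a given $\x$, the middle case occurs for at most one $i$ per tree, and only in the at most $m-1$ trees with $\x\in F_{b,M}$. Put $h_b=M^{-1}\sum_{i<M}h_{b,i}$ and $h=\sum_bh_b$. Summing over $b$ and averaging over $i$ gives
\[
\norm{f-h}\le\omega_f(\delta_0)+\Big(3(1+\eta)(2+\eta)\alpha^\ell+\frac\eta M\Big)\norm f,
\qquad B\max_b\norm{h_b}\le(1+\eta)\norm f .
\]
Since $\log(eL/\ell)\le(1+2\log K)M$, Eq.~\ref{eq:eta} yields (a).

\paragraph{(b) Characteristic}
After subtracting a constant, a $1$-Lipschitz function has $\norm f\le1/2$. Insert the approximant from (a) into Eq.~\ref{eq:link} and take the supremum over $f$. \qed

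\subsection{Proof of Thm.~\ref{thm:exact} (Exact threshold)}

\paragraph{Moment formulas}
Give each node $d$ independent rate-one exponential clocks, one per feature, and cut it on the feature whose clock rings first. This generates the same infinite tree. At time $t$, finitely many nodes are \emph{live}. They partition the root box, and their minimum depth tends to infinity.

The \emph{history} of a side of a live node lists the cuts on that feature along its path. Each cut is recorded by its time $s$, its relative position $u$, and the part retained. The mean measure of live nodes with given histories is $e^{-dt}\prod ds\,Q(du)$, with one factor per cut. It is therefore the product over the $d$ sides of the one-dimensional mean measure $\Lambda_t=e^{-t}\prod ds\,Q(du)$. Let $I$ be the interval that a history produces from a root side $I_0$. The live intervals of the one-dimensional process partition $I_0$, so
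\begin{equation}\label{eq:one}
\Lambda_t(1)=e^t,\qquad\Lambda_t(y\in I)=1\ \ (y\in I_0),\qquad\Lambda_t(y\in\bar I)\le2\ \ (y\in\mathbb R).
\end{equation}
Summing over the number of cuts also gives
\begin{equation}\label{eq:power}
\Lambda_t(|I|^q)=|I_0|^q\exp\big(-t+t\,\E[U^q+(1-U)^q]\big).
\end{equation}

Two distinct live nodes separate at some time $\tau<t$, by a cut on some feature $j$. Conditioning on that cut shows that the mean measure of ordered pairs is a sum over $j$ and an integral $\int_0^td\tau$ of products over the $d$ sides. Each factor consists of a common history with measure $\Lambda_\tau$ and two independent continuations on $(\tau,t]$. The factor for side $j$ also includes the cut at time $\tau$, with two ways to assign its parts. Pairs of equal nodes contribute one further product, with $\tau=t$ and no separating cut. Every factor has total mass at most $2e^{2t-\tau}$. Integrating out the continuations by Eq.~\ref{eq:one} shows that, for fixed $y,y'$,
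\begin{equation}\label{eq:two}
\text{each factor gives }\{y\in I,\ y'\in I'\}\text{ mass at most }\Lambda_\tau(y,y'\in I)\le1,
\end{equation}
where $I,I'$ are the two final intervals.

\paragraph{Sufficiency}
A \emph{branch} of tree $b$ is an infinite path $\xi\in\{0,1\}^{\mathbb N}$. Its \emph{box} $C_b(\xi)$ is the intersection of the closures of its nodes. A side or box is \emph{degenerate} if it is a single point. Let $\Gamma$ be the countable set of all cut values in the infinite forest. If the boxes of two distinct branches of one tree share a point, that point has a coordinate in $\Gamma$.

\begin{lemma}[Counting sides]\label{lem:count}
Almost surely, the following holds for every finite family of distinct branches of the forest. If their boxes have $\kappa\ge1$ nondegenerate sides in total, and their degenerate sides take $v$ distinct values outside $\Gamma$, then $\kappa\le v-(d-D)$.
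\end{lemma}

\begin{proof}
Suppose a family violates the inequality. Choose a depth $r$ at which its branches pass through distinct nodes, and before which all the relevant values in $\Gamma$ have been generated. With balanced cuts, a nondegenerate side is cut only finitely often, so we also take $r$ beyond all such cuts. Choose a rational $\delta>0$ below the lengths of the nondegenerate sides. Label each side as \emph{wide} if it is nondegenerate, as \emph{pinned} to a specified earlier cut if its value is in $\Gamma$, and otherwise by one of $v$ \emph{variables}, according to its value. There are countably many choices of $r$, nodes, $\delta$ and labels. It suffices to fix one, condition on the first $r$ generations, and show that it is almost surely not realized.

Start independent clocks at the chosen nodes. Let $Y_t$ count the tuples of live descendants, one from each node, that satisfy three requirements. Each pinned side contains its value in its closure. The closures of sides labeled by the same variable have a common point. Each wide side is still uncut (balanced case) or has length at least $\delta$ (uniform case). A realization forces $Y_t\ge1$ for all $t$. The ancestors of a counted tuple are counted at earlier times.

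The expectation of $Y_t$ factorizes over sides. By Eq.~\ref{eq:one}, a pinned side contributes at most $2$. A variable that labels $j$ sides contributes at most $j2^{j-1}e^t$, because the common point can be taken to be one of their left endpoints. A wide side contributes $e^{-t}$ in the balanced case. In the uniform case, Eq.~\ref{eq:power} bounds its contribution by $\delta^{-q}e^{-t+2t/(q+1)}$ for any $q>0$.

In the uniform case a violation means $\kappa\ge v+1$. Taking $q$ large gives $\E Y_t\to0$, as required.

In the balanced case a violation means $\kappa\ge v$, so $\E Y_t$ is bounded. By Fatou's lemma, $\liminf Y_t<\infty$ almost surely along integer times. Fix one wide side. If $Y_t\le N$, at most $N$ live nodes of the corresponding subtree occur in counted tuples. With conditional probability at least $((1-e^{-d})/d)^N$, all of them are cut on that side within one unit of time, and then $Y_{t+1}=0$. By L\'evy's zero--one law, $Y_t$ almost surely reaches zero on the event that $Y_t\le N$ for infinitely many integers $t$. Take the union over $N$.
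\end{proof}

Assume $B\ge B^*$, so that $B\ge D$, and fix a forest that satisfies the lemma. Let $U_b$ be the union of the nondegenerate boxes of tree $b$, and put $Z=\bigcap_bU_b$. The diameter of $C_b(\xi)$ is upper semicontinuous in $\xi$, and the relation $\x\in C_b(\xi)$ is closed. Hence $U_b$ and $Z$ are $\sigma$-compact.

\begin{lemma}[Exceptional points]\label{lem:geom}
Every $\x\in Z$ lies in the box of exactly one branch of each tree $b$. This box, written $C_b(\x)$, is a segment that meets the box of no other nondegenerate branch of tree $b$. For at least one $b$, we have $C_b(\x)\cap Z=\{\x\}$.
\end{lemma}

\begin{proof}
In each tree, choose a branch whose box is nondegenerate and contains $\x$. Their degenerate sides take values among the coordinates of $\x$, so Lemma~\ref{lem:count} gives
\[
D\le B\le\kappa\le v-(d-D)\le D .
\]
Thus $\kappa=B=D$ and $v=d$. Each chosen box is therefore a segment. No coordinate of $\x$ lies in $\Gamma$, so the branches are unique. The segments are not all parallel, since that would give $v\le d-1$. In particular $D=B\ge2$, and so $B\ge B^*\ge3$.

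Suppose $C_b(\x)$ has direction $j$ and meets the box of another nondegenerate branch of tree $b$ at $\y$. Some coordinate of $\y$ lies in $\Gamma$. It must be $y_j$, because $y_i=x_i$ for $i\ne j$. Adding this branch to the family increases $\kappa$ and leaves $v=d$, which contradicts Lemma~\ref{lem:count}.

Finally, suppose $C_b(\x)$ contains another point $\y\in Z$. The family of all branches through $\x$ or $\y$ has $v\le d+1$, so it has at most $B+1$ members. The two points thus share a branch in at least $B-1$ trees, and at least $B-1$ of the segments through $\x$ have the direction of $C_b(\x)$. If this held for every $b$, two different directions would each occur at least $B-1$ times. That requires $2(B-1)\le B$, which is false for $B\ge3$.
\end{proof}

Consider the compact space
\[
\widehat\X=\{(\x,\xi_1,\dots,\xi_B):\x\in C_b(\xi_b)\text{ for all }b\}.
\]
Let $V\subset C(\widehat\X)$ consist of the sums $\sum_bh_b(\xi_b)$ in which each $h_b$ depends on finitely many steps of the branch. We claim that every $f\in C(\X)$, viewed as a function on $\widehat\X$, lies in the closure of $V$. By the Hahn--Banach and Riesz theorems, it suffices to take a finite signed measure on $\widehat\X$ that annihilates $V$ and show that its marginal $\zeta$ on $\X$ is zero. Its marginal on each $\xi_b$ is zero by assumption.

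Call a compact set $S\subset\X$ \emph{$b$-saturated} if it contains every box of tree $b$ that meets it. On $\widehat\X$, the condition $\x\in S$ is then equivalent to $C_b(\xi_b)\cap S\ne\emptyset$, which is a closed condition on $\xi_b$ alone. Hence $\zeta(S)=0$. Every compact subset of $\X\setminus U_b$ is $b$-saturated. By inner regularity, $\zeta$ is concentrated on $Z$.

Let $Z_b=\{\x\in Z:C_b(\x)\cap Z=\{\x\}\}$. This set is Borel, because $Z\setminus Z_b$ is a projection of the $\sigma$-compact set $\{(\x,\y,\xi):\x,\y\in Z\cap C_b(\xi),\ \x\ne\y\}$. For compact $E\subset Z_b$, the set $S=\bigcup_{\x\in E}C_b(\x)$ is a projection of a compact set. By Lemma~\ref{lem:geom}, it is $b$-saturated and satisfies $S\cap Z=E$. Thus $\zeta(E)=\zeta(S)=0$. The sets $Z_b$ cover $Z$, so $\zeta=0$ and the claim follows.

Each $\x\in\X$, together with the branches along which it is routed, is a point of $\widehat\X$. So, almost surely, every $f\in C(\X)$ is uniformly approximated to any accuracy by a sum of tree functions of finite depth. Such a sum belongs to $\mathcal H_n$ once the minimum leaf depth is large enough. This proves (i).

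For (ii), fix $\epsilon>0$. Take a finite $\epsilon/8$-net of the $1$-Lipschitz functions that vanish at the origin, and approximate each member within $\epsilon/8$. Let $M<\infty$ be the largest value of $B\max_b\norm{h_b}$ among these approximants. It is random but does not depend on $n$. With probability tending to one, Eq.~\ref{eq:link} gives $W_1\le\epsilon/2+M\Delta_n$ for all pairs of measures. This proves (ii).

\paragraph{Necessity}
Both obstructions come from the following lemma.

\begin{lemma}[Survival]\label{lem:survive}
Grow independent trees from boxes $R_1,\dots,R_m$. In each box, mark one side as \emph{wide}, and suppose that it equals $[0,1]$. In the balanced case, label one other side of each box by a variable $z$, and suppose that it also equals $[0,1]$. Label each remaining side by one of the variables $w_1,\dots,w_m$. Suppose that $R_i$ has a side labeled $w_i$, its \emph{own} side, which is contained in every side labeled $w_i$.

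Then, with probability at least some $p_0(m,d,Q)>0$, for every $t$ there are values of the variables and live nodes $A_1,\dots,A_m$, one per tree, such that each labeled side contains the value of its variable and each wide side contains $[1/2,1]$.
\end{lemma}

\begin{proof}
We first define \emph{admissible} histories for a wide side. In the balanced case, only the empty history is admissible, and we put $G\equiv1$. In the uniform case, we require that each cut, made at time $s$, has $u\le2/(s+8)$ and retains the upper part. We also require $\sum u\le1/2$. Without the last requirement, these histories have mass $e^{-t}G(t)$, where
\[
G(t)=\exp\int_0^t\frac{2\,ds}{s+8}=(1+t/8)^2 .
\]
After normalization, their cuts form a Poisson process with $\E\sum u\le\int_0^\infty2(s+8)^{-2}ds=1/4$. By Markov's inequality, the last requirement removes at most half of the mass. In both cases, an admissible side contains $[1/2,1]$, and the admissible mass is at least $e^{-t}G(t)/2$.

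Let $S_t$ count the tuples of live nodes in which all wide sides are admissible and, for each $i$, the left endpoint of the own side of $A_i$ lies in every side labeled $w_i$. In the balanced case, weight each tuple by the length of the intersection of its $z$ sides, that is, by $\int_0^1\prod\mathbf 1\{z\in I\}\,dz$. By Eq.~\ref{eq:one}, each own side contributes $e^t$ to the mean and every other labeled side contributes $1$. Therefore
\[
\E S_t\ge(G(t)/2)^m .
\]

For the second moment, fix the separation times $\tau_1,\dots,\tau_m$ and the separating features. Given the own sides, each other side labeled $w_i$ contributes at most $1$, by Eq.~\ref{eq:two}. The own side of tree $i$ then contributes at most $2e^{2t-\tau_i}$. Its wide side contributes zero if it carries the separating cut, and otherwise at most
\[
e^{-\tau_i}G(\tau_i)\Big(e^{-(t-\tau_i)}\frac{G(t)}{G(\tau_i)}\Big)^2=e^{-(2t-\tau_i)}\frac{G(t)^2}{G(\tau_i)} .
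\]
In the balanced case, put $\beta=2\E[U(1-U)]>0$. By Eqs.~\ref{eq:two} and \ref{eq:power}, the $z$ sides together contribute at most
\[
\iint\prod_i\Lambda_{\tau_i}(z,z'\in I)\,dz\,dz'\le\Lambda_{\max_i\tau_i}(|I|^2)\le\prod_ie^{-\beta\tau_i/m}.
\]
Let $\chi(\tau)=e^{-\beta\tau/m}$ in the balanced case and $\chi=1/G$ in the uniform case. Both functions are integrable and at most $1$. Summing over the separating features and integrating over the times gives
\[
\E S_t^2\le G(t)^{2m}\Big(2+2d\int_0^\infty\chi(\tau)\,d\tau\Big)^m .
\]
Hence $P(S_t>0)\ge(\E S_t)^2/\E S_t^2\ge p_0$ for every $t$. When $S_t>0$, the required nodes exist at time $t$. The events that they exist decrease in $t$, so their intersection has probability at least $p_0$.
\end{proof}

For large $t$, each live node is contained in a leaf of any given finite pruning. Removing trees only shrinks $\mathcal H_n$, so it suffices to treat $B=B^*-1\ge1$.

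If $D\ge3$, apply the lemma to $m=D-1$ copies of $\X$. Mark side $d$ as wide and label side $i$ by $w_i$ for $i\le m$. In the balanced case, label side $d-1$ by $z$. With probability at least $p_0$, for every $n$ there are two points with last coordinates $1/2$ and $1$ that share a leaf in every tree. Then $e_n(f)\ge1/4$ for $f(\x)=x_d$.

If $D=2$, we have $B=2$, and either $d=2$ with uniform cuts or $d=3$ with balanced cuts. With positive probability, the first few generations of tree 1 cut only feature 2, those of tree 2 cut only feature 1, and all the resulting intervals have length at most $1/8$. In each tree, take the two nodes whose intervals contain $5/8$ and $1$. These intervals lie in $[1/2,1]$ and are at least $1/8$ apart. Apply the lemma to these four nodes. The short side is the own side, the other of the first two sides is wide, and side 3, if present, is labeled $z$.

We obtain a rectangle $\{a,a'\}\times\{b,b'\}$, at a common value of $z$ if $d=3$, with $|a-a'|,|b-b'|\ge1/8$. Tree 1 does not separate the endpoints of either horizontal edge, and tree 2 does not separate those of either vertical edge. The alternating sum over the four corners thus vanishes for every $h\in\mathcal H_n$. For $f(\x)=x_1x_2$, it has absolute value at least $1/64$. So, with positive probability, $e_n(f)\ge1/256$ for all $n$.

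In both cases (i) fails, and (ii) fails by Eq.~\ref{eq:dual}. \qed

\subsection{Proof of Thm.~\ref{thm:lower} (Lower bounds)}

Give each tree a subsample of size $2s$, where $s=\lfloor\sqrt n\rfloor$. One half is used for splitting and the other is available for honest labels. Grow the tree to depth $R=\lfloor\frac15\log_2s\rfloor$. Each part below specifies a data-independent rule. Whenever its cut would leave less than a quarter of the splitting points in one child, cut at their median on the same feature instead. These forests are regular, with $\tau_n=(3/4)^R$.

Under each specified rule, for large $n$, all nodes have volume at least $2^{-R-1}\ge s^{-1/5}/2$, and each child has at least a third of its parent's volume. By Eq.~\ref{eq:vc}, the probability that a given tree ever uses a median tends to zero. We may therefore analyze the specified rules directly.

\paragraph{(a) Number of trees}
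Each tree draws a favorite feature uniformly from $[d-1]$. Each node chooses the favorite with probability $p$ and each other feature with probability $\rho$, and cuts at the midpoint. With positive probability, no feature is the favorite of more than $m$ trees. Condition on such a choice of favorites.

For $\y\in[0,1]^{d-1}$, a tree leaves the segment $\{\y\}\times[0,1]$ uncut with probability $(1-\rho)^R$. Let $S$ be the volume of the set of $\y$ whose segment is uncut in every tree, so that $\E S=(1-\rho)^{RB}$. For independent uniform $\y,\y'$, let $a_j$ be the position of the first binary digit at which $y_j$ and $y'_j$ differ. The $a_j$ are independent, with $P(a_j=r)=2^{-r}$.

Fix $\y,\y'$ and a tree with favorite $j$. Both segments are uncut with probability
\[
(1-\rho)^{2R}\,\widetilde\E\big[(1-\rho)^{-\min(T,R)}\big].
\]
Here $T$ is the step that separates them, and under $\widetilde\E$ the features along the path of $\y$ are i.i.d.\ and conditioned to differ from $d$. Separation occurs no later than the $a_j$th cut on feature $j$. So $T$ is stochastically dominated by a sum of $a_j$ independent geometric variables with success probability $p$, and the expectation is at most $(1-\rho/p)^{-a_j}$. Consequently
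\[
\frac{\E S^2}{(\E S)^2}\le\Big(\sum_{r\ge1}2^{-r}(1-\rho/p)^{-mr}\Big)^{d-1}<\infty .
\]
Thus $P(S>0)$ is bounded below uniformly in $R$. On that event, $e_n(f)\ge1/2$ for $f(\x)=x_d$. Apply Eq.~\ref{eq:dual}.

\paragraph{(b) Rate}
The root chooses a uniform feature and cuts at a point $\theta$ drawn uniformly from $(1/2,\,1/2+2^{-R-1})$. All other cuts are at midpoints. The lower subtree has favorite feature 3 and the upper subtree has favorite feature 2. As before, the favorite has probability $p$, which now exceeds $\rho$, and every other feature has probability $\rho$.

Suppose the root cuts feature 1, and extend both subtrees to infinite depth. At later cuts on feature 1, keep only the child adjacent to the plane $x_1=\theta$. At cuts on features $4,\dots,d$, keep only the lower child. This leaves two independent midpoint trees on the square of $(x_2,x_3)$, each of which cuts its favorite with probability $p/(p+\rho)$. The retained leaves of the original tree give a \emph{lower} and an \emph{upper} partition of the square. Each is a pruning of the corresponding planar tree at depth at most $R$. Call a lower and an upper piece \emph{adjacent} if they intersect.

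\emph{Claim.} There are $C_1,p_1>0$, depending only on $p$ and $\rho$, such that for $R\ge2$, with probability at least $p_1$, the lower pieces containing $(0,0)$ and $(1,1)$ are joined by a chain of at most $C_1\log R$ adjacencies.

In the lower planar tree, follow the path of $(0,0)$. Let $u(w)$ be the number of cuts on feature 2 before the $w$th cut on feature 3. The increments of $u$ are i.i.d.\ with mean $\rho/p$. The $w$th cut splits off a box with interior $(0,2^{-u(w)})\times(2^{-w},2^{1-w})$. Call $w$ \emph{open} if this box has an infinite line of descendants cut only on feature 3. These are survival events of independent Galton--Watson processes, and each has probability $1-\rho/p>0$. If $w$ is open, some segment
\[
H_w=(0,2^{-u(w)})\times\{z_w\},\qquad2^{-w}<z_w<2^{1-w},
\]
lies in a single lower piece. Define $u'(w)$, openness and vertical segments $V_w$ for the upper tree by exchanging the two features. Then $H_w$ meets $V_{w'}$ whenever $w'>u(w)$ and $w>u'(w')$.

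Fix $\lambda>1$ with $\lambda^2<p/\rho$, and an integer $w_0\ge2$. Condition on the following event of positive probability: in both planar trees, the first $w_0$ cuts on the path are on the favorite, and $w_0$ is open. If $w_0$ is large enough, then with conditional probability at least $1/2$:
\begin{itemize}[noitemsep]
\item $u(w),u'(w)<w/\lambda^2$ for all $w\ge1$;
\item for every integer $w\ge w_0$, some index in $(\lambda w,\lambda^2w]$ is open in both trees.
\end{itemize}
The first property has probability tending to one as $w_0\to\infty$, because a random walk with negative drift has a finite supremum. So does the second, because its failure probabilities decay geometrically in $w$.

Choose successive indices $w_{i+1}\in(\lambda w_i,\lambda^2w_i]$ that are open in both trees. Then $V_{w_{i+1}}$ meets both $H_{w_i}$ and $H_{w_{i+1}}$. After $O(\log R)$ steps, $w_i>R$. The segment $H_{w_i}$ then meets $(0,2^{-R})^2$, so it lies in the lower piece containing $(0,0)$. This joins that piece to the piece containing $H_{w_0}$.

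Given the first cut of each planar tree, the reflected construction at $(1,1)$ uses the other halves of the trees, and so is independent of this one. The segment $H_{w_0}$, its reflected counterpart, and $V_{w_0}$ all have full length. Hence $V_{w_0}$ meets both horizontal segments and joins the two chains. This proves the claim.

With probability at least $(p_1/d)^B$, every root cuts feature 1 and every tree has such a chain. Almost surely, the root value $\theta_b$ of tree $b$ is not a cut value of any other tree. Let $f(\x)=x_2$, and suppose $\norm{f-\sum_bh_b}\le\epsilon$. Take a point $(y,z)$ common to two adjacent pieces of tree $b$. For small $\delta>0$, the points $(\theta_b-\delta,y,z,0,\dots,0)$ and $(\theta_b,y,z,0,\dots,0)$ lie in the two corresponding leaves of tree $b$. They share a leaf in every other tree and have the same value of $f$. So $h_b$ changes by at most $2\epsilon$ across each adjacency.

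The points $\x=(1/2,0,0,0,\dots,0)$ and $\x'=(1/2,1,1,0,\dots,0)$ lie in the leaves at the two ends of every chain, because $\theta_b(1-2^{-R})\le1/2<\theta_b$. Therefore
\[
1=f(\x')-f(\x)\le2\epsilon+2\epsilon BC_1\log R .
\]
Since $R\asymp\log n$, this gives the lower bound on $e_n(f)$. The statement about measures follows from Eq.~\ref{eq:dual}.

\paragraph{(c) Fitted forest and scaling}
Use uniform features and midpoint cuts. In the first tree, the nodes never cut on feature $d$ form a Galton--Watson process with two children with probability $1-1/d$, and none otherwise. As in \cite[Prop.~2.23]{bladt}, it survives with probability $1-1/(d-1)\ge1/2$. On that event, two points with last coordinates $0$ and $1$ share a leaf of the first tree. All leaf averages lie in $[0,1]$, whether or not they are computed honestly. The values of $f_n$ at the two points thus differ by at most $(B-1)/B$, and $\norm{f^*-f_n}\ge1/(2B)$.

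Finally, every leaf contains at least $4^{-R}s\ge s^{3/5}$ training points. Since $\sum_A(\mu(A)-\nu(A))^2\le2$ for each tree, Eq.~\ref{eq:mmd} gives $\mathrm{MMD}^2(\mu,\nu;k_n)\le2s^{-3/5}$ for all $\mu,\nu$. \qed

\end{document}
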